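# Cardinality matching interdiction in bipartite graphs with an excluded minor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge and vertex interdiction problems ask for a set of edges or vertices, within a budget, whose removal minimizes the weight of a maximum matching. We show that for unit edge weights and arbitrary interdiction costs, both problems can be solved exactly in deterministic quasi-polynomial time on bipartite graphs that exclude any fixed minor. The edge problem becomes NP-hard if any one of the three restrictions is dropped: unit weights, bipartiteness, or the excluded minor. The algorithm follows from a general theorem. On graphs excluding a fixed minor, a directed cut function with arbitrary vertex terms can be minimized in quasi-polynomial time subject to one linear equation with polynomially bounded integer coefficients. On these graphs, the theorem also solves minimum bisection, densest $k$-subgraph, and network flow interdiction with many sources and sinks and polynomially bounded removal costs.

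*Keywords:* Maximum matching, Interdiction, Complexity, Graph minors, Quasi-polynomial algorithm

## 1. Introduction

This paper is about solving the two matching interdiction problems of Zenklusen [28] exactly. The input is an undirected graph $G=(V,E)$ with edge weights $w:E\to\mathbb N$ and a budget $B\in\mathbb Z_+$. Let $\nu(G)$ be the largest weight of a matching in $G$. In the *edge interdiction problem*, the edges have costs $c:E\to\mathbb N$, and we look for a set attaining

$$\nu_B^E(G)=\min\{\nu(G-R)\mid R\subseteq E,\ c(R)\le B\}.$$

In the *vertex interdiction problem*, the vertices have costs $c:V\to\mathbb N$, and we look for a set attaining

$$\nu_B^V(G)=\min\{\nu(G-R)\mid R\subseteq V,\ c(R)\le B\}.$$

These values measure how sensitive an assignment is to failures. The loss caused by the failures may be tiny compared with $\nu(G)$. Even a very good approximation of the remaining value therefore need not tell us whether there is any loss, which is a reason to look for exact algorithms.

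Both problems are NP-hard on bipartite graphs with unit weights [16,28,30]. In that setting, edge interdiction is equivalent to partial vertex cover [14]. Zenklusen [28] gave a pseudo-polynomial algorithm for graphs of bounded treewidth and asked about planar graphs. Pan and Schild [23] showed that *weighted* edge interdiction is strongly NP-hard on planar bipartite graphs, and gave a pseudo-polynomial approximation scheme for planar graphs. Dinitz and Gupta [6] gave a constant-factor approximation for edge interdiction in general graphs.

These results leave open the case of unit weights in planar bipartite graphs. This case is a cut problem with one counting constraint, as are minimum bisection [9,24], densest $k$-subgraph [18] and network flow interdiction [25,29]. Planar duality solves flow interdiction with one source and one sink in pseudo-polynomial time [25]. For the family as a whole, the best published exact bounds that we know of are subexponential. Separators give $2^{O(\sqrt n)}$ on graphs with an excluded minor [3], and there are planar algorithms with running time $2^{\tilde O(\sqrt k)}n^{O(1)}$ for solutions of size $k$ [4].

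Our goal is to determine the minor-closed classes on which bipartite matching interdiction with unit weights is NP-hard. We show that for every fixed graph $H$, both problems can be solved on $H$-minor-free bipartite graphs with unit weights in time $2^{O(\log^{12}n)}$ times a polynomial in the input length. The costs may be given in binary. Hence, unless every problem in NP has a quasi-polynomial algorithm, the only NP-hard minor-closed class is the class of all graphs. For arbitrary weights on the same graphs, we can find a cheapest removal that lowers $\nu(G)$ at all. The underlying theorem also applies to the other cut problems above. We do not obtain polynomial running time, and we have not tried to optimize the exponent.

The algorithm reconstructs an optimal cut from implications of the form "if $S$ lies on the chosen side, then so does $D$". The main step filters a long list of such implications using polylogarithmically many guessed bits. It rests on the fact that independent changes to a unique optimum cannot cancel in the counting constraint without increasing the cost. To turn this fact into a short description, we use the one-inclusion predictor of Haussler, Littlestone and Warmuth [15] and boosting [10], in the manner of sample compression schemes [2,22]. This step does not use the structure of the graph.

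The excluded minor provides separators made of few paths, as in [8,19]. We need such separators only inside one component of one side of the cut. Choosing separators that depend on an unknown optimum is familiar from [1,21].

Section 2 contains a hardness result, states the theorem on cut functions and derives its consequences. Section 3 develops the filtering procedure. Section 4 combines it with the structure of minor-free graphs to prove the theorem.

## 2. Complexity

By the results quoted above, edge interdiction is NP-hard if we give up either the unit weights or the excluded minor. We first check that bipartiteness is needed as well. The reduction is in the spirit of the one from partial vertex cover in [14].

**Theorem 1.** *The edge and vertex interdiction problems are NP-hard on planar graphs with unit weights and unit costs.*

**Proof.** Independent set, and hence vertex cover, is NP-hard on planar graphs of maximum degree three [11]. This settles the vertex problem, since $\nu_B^V(G)=0$ exactly when $G$ has a vertex cover of size at most $B$.

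For the edge problem, attach leaves to such a graph until every original vertex has degree six. We claim that the original graph has an independent set of size $K$ if and only if the new graph has a subgraph with at least $6K$ edges and matching number at most $K$. The edges incident with an independent set of $K$ original vertices form such a subgraph.

Conversely, consider such a subgraph. By the Tutte–Berge formula, there is a vertex set $S$ whose removal leaves components of orders $j_1,j_2,\dots$ with $|S|+\sum_i\lfloor j_i/2\rfloor\le K$. A component of order $j\ge2$ has at most $3j/2<6\lfloor j/2\rfloor$ edges. Thus $6K$ edges are possible only if $|S|=K$ and $S$ is incident with $6K$ distinct edges. Then $S$ is an independent set of original vertices. □

A *cut function* on a graph $G=(V,E)$ is a function of the form

$$f(A)=f_0+\sum_{v\in A}p(v)+\sum_{u\in A,\ v\notin A}q(u,v)\qquad(A\subseteq V).$$

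Here all coefficients are integers, $q\ge0$, and $q(u,v)=0$ unless $uv\in E$. The function $q$ need not be symmetric. Given $s:V\to\mathbb Z$, we call $s(A)=\sum_{v\in A}s(v)$ the *size* of $A$. The following theorem is proved in Sections 3 and 4.

**Theorem 2.** *Fix a graph $H$. Let $f$ be a cut function on an $H$-minor-free graph $G=(V,E)$, let $s:V\to\mathbb Z$, and put $N=2+|V|+\sum_v|s(v)|$. A deterministic algorithm finds, for every attainable size $K$, a set minimizing $f(A)$ subject to $s(A)=K$. Its running time is $2^{O(\log^{12}N)}L^{O(1)}$, where $L$ is the binary input length.*

Throughout the paper, hidden constants may depend on $H$. We may assume that $H$ is a complete graph on at least four vertices. Attaching leaves, duplicating edges and subdividing edges then preserve $H$-minor-freeness. The classical facts on matchings used below can be found in [27].

**Theorem 3.** *For every fixed $H$, the edge and vertex interdiction problems with unit weights and arbitrary costs can be solved on $H$-minor-free bipartite graphs with $n$ vertices in time $2^{O(\log^{12}n)}L^{O(1)}$.*

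**Proof.** It suffices to find, for each $K\in\{0,\dots,n\}$, a cheapest removal that leaves matching number at most $K$. Let $V_1,V_2$ be the bipartition. For a set $A$, put $C=(V_1\setminus A)\cup(V_2\cap A)$. An edge $uv$ with $u\in V_1$ is not covered by $C$ exactly when $u\in A$ and $v\notin A$.

By König's theorem, the edge problem asks for a set $C$ of $K$ vertices that minimizes the cost of the uncovered edges. This cost is a cut function of $A$. Moreover, $|C|=|V_1|+s(A)$, where $s=-1$ on $V_1$ and $s=1$ on $V_2$. So Theorem 2 applies.

The vertex problem asks for a vertex cover $C$ of $G$ and a subset $C'\subseteq C$ with $|C'|=K$ that minimize $c(C\setminus C')$. Attach a leaf $v'$ to every vertex $v$, and encode $C'$ by

$$C'=\{v\in V_1\mid v'\notin A\}\cup\{v\in V_2\mid v'\in A\}.$$

Let $f(A)$ be $c(C)-c(C')$ plus a penalty of $2c(V)+1$ for every uncovered edge of $G$ and every vertex of $C'\setminus C$. This is a cut function on the extended graph. The condition $|C'|=K$ is a size constraint with coefficients in $\{0,\pm1\}$. Since $C=V$ is a possible choice, no optimum pays a penalty. □

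**Corollary 4.** *For every fixed $H$, given an $H$-minor-free bipartite graph with at least one edge and arbitrary weights and costs, a cheapest set of edges, or of vertices, whose removal lowers $\nu(G)$ can be found in quasi-polynomial time.*

**Proof.** Compute an optimal dual solution $y\ge0$ of the weighted matching problem, and let $P=\{v\mid y(v)>0\}$. A matching has weight $\nu(G)$ exactly when it covers $P$ and uses only tight edges, that is, edges $uv$ with $y(u)+y(v)=w(uv)$.

Let $G_i$ consist of the tight edges incident with $P\cap V_i$. Its matching number is $|P\cap V_i|$. By the Mendelsohn–Dulmage theorem, a removal lowers $\nu(G)$ exactly when it lowers the matching number of $G_1$ or of $G_2$. Apply the algorithm of Theorem 3 to both graphs. □

**Corollary 5.** *On graphs excluding a fixed minor, the following problems can be solved exactly in quasi-polynomial time:*

*(i) minimum bisection and densest $k$-subgraph, with nonnegative edge weights;*

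*(ii) directed network flow interdiction with any number of sources and sinks, arbitrary capacities, and polynomially bounded integer costs for removing arcs.*

**Proof.** For (i), take $s\equiv1$. The weight of the cut $\delta(A)$ is a cut function, and so is

$$-2w(E(G[A]))=w(\delta(A))-\sum_{v\in A}w(\delta(v)).$$

For (ii), fix the sources inside $A$ and the sinks outside. Subdivide each arc $a=(u,v)$ by a vertex $z_a$. Let $q(u,z_a)$ be the capacity of $a$, and let $q(v,z_a)$ be a penalty exceeding the total capacity. Put

$$s(A)=\sum_{a=(u,v)}c(a)\bigl(\mathbf 1[z_a\in A]-\mathbf 1[v\in A]\bigr).$$

Regard $a$ as removed if $z_a\in A$ and $v\notin A$. If $A$ pays no penalty, then $s(A)$ is the removal cost and $f(A)$ is the remaining capacity of the cut. Every cut, together with any set of its arcs to be removed, arises in this way. It remains to minimize over sizes at most $B$. □

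## 3. Filtering implications

### 3.1. Setting

Fixing some vertices inside or outside $A$ turns a cut function into a cut function on the remaining vertices. The function $A\mapsto f(V\setminus A)$ is also a cut function.

We may assume that $f$ is injective. Indeed, with $V=\{v_1,\dots,v_{|V|}\}$, replace it by

$$2^{|V|}f(A)+\sum_{v_i\in A}2^{i-1}.$$

This only breaks ties, and fixing vertices preserves injectivity.

In this section and in Section 4.1, $f$ is an injective cut function on an arbitrary graph $\widehat G$ with vertex set $V$. We assume $|V|\le n\le N$ and $\sum_v|s(v)|\le N$, and write $\ell=\lceil\log_2N\rceil$. The unknown set $A^*$ minimizes $f$ among all sets of size $s(A^*)$.

We assume a subroutine that solves *small instances*. These are obtained by fixing all but at most $n/2$ vertices, and the subroutine returns their optimum for every size. In Section 4.3 it will be a recursive call.

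A procedure that *guesses* bits receives them as additional input. Its running time bound must hold for every guess, and its stated conclusion for at least one. All procedures below use $2^{O(\ell^2)}$ arithmetic operations and subroutine calls for each guess.

Two vertex sets *touch* if they intersect or are joined by an edge of $\widehat G$. We use two properties of cut functions.

- *Submodularity.* If $A\subseteq A'$ and $T\cap A'=\emptyset$, then $f(A'\cup T)-f(A')\le f(A\cup T)-f(A)$.
- *Locality.* The increment $f(A\triangle T)-f(A)$ depends only on the restriction of $A$ to $T$ and its neighbors. The increments of pairwise non-touching sets add up.

### 3.2. Predicting signs

A *vector* is a pair $x=(\sigma,\gamma)$ of integers with $|\sigma|\le N$. It represents a change in size and a change in cost. A sequence of vectors is *stable* if it has no nonempty subsequence with $\sum\sigma_i=0$ and $\sum\gamma_i\le0$.

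Choose $m=O(\ell)$ such that $d=\lceil\log_2(2mN+1)\rceil$ satisfies $d\le m/8$. The first lemma says that in a stable sequence, most entries can be told from their negatives by looking at the other entries. Its proof uses the one-inclusion construction of [15].

**Lemma 6.** *For every sequence $Z$ of $m-1$ vectors, there is a function $\pi_Z$ from vectors to $\{-1,0,1\}$, computable with $2^{O(m)}$ operations, such that the following holds.*

*(i) $\pi_Z(-x)=-\pi_Z(x)$.*

*(ii) Let $(x_1,\dots,x_m)$ be stable, and let $Z_i$ be this sequence without $x_i$. Then $\pi_{Z_i}(x_i)=1$ for all but at most $d$ indices $i$.*

**Proof.** Fix vectors $x_i=(\sigma_i,\gamma_i)$ for $i=1,\dots,m$. Call $\varepsilon\in\{\pm1\}^m$ stable if $(\varepsilon_ix_i)_i$ is stable.

Distinct stable patterns $\varepsilon,\varepsilon'$ have different values of $\sum_i\varepsilon_i\sigma_i$. Otherwise, the set $J$ of indices at which they differ satisfies $\sum_{i\in J}\varepsilon_i\sigma_i=0$. Stability would then force both $\sum_{i\in J}\varepsilon_i\gamma_i$ and its negative to be positive. Hence there are at most $2mN+1\le2^d$ stable patterns.

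A *neighbor* of a sequence is obtained by negating one entry. Let $\mathcal Q_0$ be the set of stable sequences of length $m$. Let $\mathcal Q_{j+1}$ consist of the members of $\mathcal Q_j$ that have more than $d$ neighbors in $\mathcal Q_j$.

A nonempty subgraph of a hypercube with minimum degree $k$ has at least $2^k$ vertices, as one sees by splitting along a coordinate on which it is not constant. Therefore each step removes at least one of the remaining sign patterns of a given sequence, until none is left.

Define the *rank* of a sequence as the number of sets $\mathcal Q_j$ that contain it. The rank is finite and invariant under reordering. It can be computed by examining all sign patterns and all subsequences. Put

$$\pi_Z(x)=\operatorname{sign}\bigl(\operatorname{rank}(Z,x)-\operatorname{rank}(Z,-x)\bigr).$$

Property (i) is immediate. A stable sequence lies in $\mathcal Q_j\setminus\mathcal Q_{j+1}$ for some $j$. All but at most $d$ of its neighbors thus have smaller rank, which gives (ii). □

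An *item* consists of a vertex set $D$ and a vector $(\sigma,\gamma)$ such that some nonempty $T\subseteq D$ satisfies

$$s(A^*\triangle T)-s(A^*)=\sigma,\qquad f(A^*\triangle T)-f(A^*)\le\gamma. \tag{1}$$

Two items touch if their vertex sets do.

The vectors of pairwise non-touching items form a stable sequence. Otherwise, flip the sets $T$ belonging to a violating subsequence. By locality, this gives a set different from $A^*$ with the same size and no larger cost, which is impossible.

**Lemma 7.** *Let $r\ge1$ be an integer, and let $\mathcal I$ be a nonempty family of at most $2^{r/6}$ items. There are sequences $Z_1,\dots,Z_r$, each of $m-1$ vectors from $\mathcal I$, and at most $16m^2r$ items of $\mathcal I$, called hubs, with the following property. The function*

$$\Pi=\sum_{j=1}^r\pi_{Z_j}$$

*is positive on the vector of every item of $\mathcal I$ that touches no hub.*

**Proof.** Give every item weight one, and perform $r$ rounds.

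At the start of round $j$, declare all items active, and let $W$ be their total weight. While some active item touches active items of total weight at least $W/(16m^2)$, make it a hub and deactivate all items that it touches. This creates at most $16m^2$ hubs.

We next choose $Z_j$. Call an active item with vector $x$ *wrong* if $\pi_{Z_j}(x)\ne1$. We claim that $Z_j$ can be chosen so that the wrong items have weight at most $W/4$.

If the active items have weight at most $W/4$, any choice will do. Otherwise, draw $m$ active items independently, with probabilities proportional to their weights. Any two draws touch with probability at most $1/(4m^2)$. This includes the event that they coincide. The resulting sequence $(x_1,\dots,x_m)$ is therefore stable with probability at least $7/8$. By Lemma 6 and symmetry,

$$\Pr\bigl[\pi_{(x_1,\dots,x_{m-1})}(x_m)\ne1\bigr]\le\frac18+\frac dm\le\frac14 .$$

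Fixing the first $m-1$ draws suitably proves the claim.

End the round by doubling the weight of every wrong item. After $r$ rounds, the total weight is at most $(5/4)^r2^{r/6}<2^{r/2}$. So every item is wrong in fewer than $r/2$ rounds. An item that touches no hub is never deactivated. Hence more than half of the terms of $\Pi$ equal one on its vector, and $\Pi$ is positive there. □

### 3.3. The filtering procedure

A *rule* is a pair $(S,D)$ of disjoint vertex sets with $1\le|D|\le n/2$. It stands for the implication "if $S\subseteq A^*$, then $D\subseteq A^*$". We call the rule

- *false* if $S\subseteq A^*$ and $D\not\subseteq A^*$;
- *exact* if $S\cup D\subseteq A^*$ and every neighbor of $D$ in $A^*\setminus D$ belongs to $S$.

Two rules touch if their sets $D$ touch.

**Lemma 8.** *Let $\mathcal R$ be a given list of $M=2^{O(\ell^2)}$ rules, and let $\mathcal T\subseteq\mathcal R$ be an unknown family of pairwise non-touching exact rules. By guessing $O(\ell^9)$ bits, one can compute a sublist of $\mathcal R$ that contains $\mathcal T$ and contains no false rule.*

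**Proof.** For each rule $(S,D)$ and each size $\sigma$ of a nonempty subset of $D$, compute

$$\gamma_{S,D}(\sigma)=\min\bigl\{f((S\cup D)\setminus T)-f(S\cup D)\ \bigm|\ \emptyset\ne T\subseteq D,\ s(T)=\sigma\bigr\}.$$

After one vertex of $T$ has been chosen, this is a small instance. The vectors $(-\sigma,\gamma_{S,D}(\sigma))$ form the *table* of the rule.

We associate items with the exact and the false rules. If $(S,D)$ is exact, then $A^*$ and $S\cup D$ agree on $D$ and its neighbors. By locality, $D$ forms an item with every vector in its table.

If $(S,D)$ is false, put $T=D\setminus A^*$ and $\sigma=s(T)$. Since $(S\cup D)\setminus T\subseteq A^*$, submodularity gives

$$f(A^*\cup T)-f(A^*)\le f(S\cup D)-f((S\cup D)\setminus T)\le-\gamma_{S,D}(\sigma).$$

By (1), the set $D$ thus forms an item with the *negative* of one vector in its table.

We now describe a pass that accepts at least half of $\mathcal T$ and no false rule. Put

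$$t=|\mathcal T|,\qquad r=\lceil6\log_2(M(2N+1))\rceil,\qquad b=16m^2r.$$

Call a rule *wide* if it touches more than $t/(2b)$ members of $\mathcal T$. For any nonempty collection of wide rules, some member of $\mathcal T$ touches at least a $1/(2b)$ fraction of them. Greedy selection therefore gives a family $\mathcal T_0\subseteq\mathcal T$ of at most $2b\ln M+1$ rules such that every wide rule touches one of them.

Guess $\mathcal T_0$ and accept its members. For the rest of the pass, discard all rules that touch a member of $\mathcal T_0$. No remaining rule is wide, and all of $\mathcal T\setminus\mathcal T_0$ remains.

Let $\mathcal I$ consist of the items associated above with $\mathcal T\setminus\mathcal T_0$ and with the remaining false rules. If it is empty, which we guess, the pass ends. Otherwise apply Lemma 7 to $\mathcal I$. Guess the rules that the hubs belong to, and guess the sequences $Z_1,\dots,Z_r$. Accept each remaining rule that touches no hub and has $\Pi(x)>0$ for every $x$ in its table.

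A remaining false rule that touches no hub has a table vector $x$ with $\Pi(-x)>0$. Since $\Pi$ is odd, this rule is not accepted. Every member of $\mathcal T\setminus\mathcal T_0$ that touches no hub is accepted. There are at most $b$ hubs, and none belongs to a wide rule. So at most $t/2$ members of $\mathcal T$ are missed.

Repeat with the original list $\mathcal R$ and with $\mathcal T$ replaced by the missed rules. Since $|\mathcal T|\le n$, after $O(\ell)$ passes all of $\mathcal T$ has been accepted. Return all rules accepted in any pass.

It remains to count the guessed bits. A rule is specified by its position in $\mathcal R$. A vector of $Z_j$ is specified by a table entry and a sign. Both take $O(\ell^2)$ bits, however large the costs are. We have $r=O(\ell^2)$ and $b=O(\ell^4)$, so a pass guesses $O(\ell^6)$ such objects. The total is $O(\ell^9)$ bits. □

## 4. Graphs with an excluded minor

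### 4.1. Recovering components

We keep the setting of Section 3.1. Let $\mathcal P$ be a given family of $N^{O(1)}$ vertex sets, called *pieces*, and let $k$ be a constant. A component $C$ of $\widehat G[A^*]$ is *$(\mathcal P,k)$-decomposable* if $\widehat G[C]$ has a tree decomposition in which every bag is covered by at most $k$ pieces, all of them contained in $C$. The bags may be large, and the algorithm does not know the decomposition.

We use the following standard fact. For every tree decomposition of a graph and every vertex set $D$, some bag has the property that each component left by its removal contains at most $|D|/2$ vertices of $D$.

**Lemma 9.** *By guessing $O(\ell^{10})$ bits, one can compute a subset of $A^*$ that contains all $(\mathcal P,k)$-decomposable components of $\widehat G[A^*]$.*

**Proof.** For the analysis, we define pairs $(S,D)$, called *parts*, in which $S\subseteq A^*$ and $D$ is a component of $\widehat G[A^*\setminus S]$. The parts of level zero are the pairs $(\emptyset,C)$ with $C$ decomposable.

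Let $(S,D)$ be a part of level $i$ with $D\subseteq C$. By the fact above, there is a union $P\subseteq C$ of at most $k$ pieces such that each component $D'$ of $\widehat G[D\setminus P]$ has at most $|D|/2$ vertices. The pairs $(S\cup P,D')$ are parts of level $i+1$.

A part of level $i$ has $|D|\le n/2^i$, so there are no parts of level $z=\lfloor\log_2n\rfloor+1$. The sets $D$ on any one level are pairwise non-touching. Every part with $|D|\le n/2$ is an exact rule.

Let $\mathcal S$ be the family of all unions of at most $kz$ pieces. It has $2^{O(\ell^2)}$ members, among them all sets $S$ and $S\cup P$ above. For $i=z,z-1,\dots,0$, we compute sets $U_i(S)$, one for each $S\in\mathcal S$, such that

(a) $U_i(S)\subseteq A^*$ whenever $S\subseteq A^*$;

(b) $D\subseteq U_i(S)$ for every part $(S,D)$ of level $i$.

Start with $U_z(S)=\emptyset$. Given $U_{i+1}$, list all pairs $(S,D)$ such that $S\in\mathcal S$ and, for some $S'\in\mathcal S$, the set $D$ is a component of

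$$\widehat G\bigl[(S'\cup U_{i+1}(S'))\setminus S\bigr]. \tag{2}$$

The list has at most $n|\mathcal S|^2$ entries.

It contains every part $(S,D)$ of level $i$. To see this, take $S'=S\cup P$. Properties (a) and (b) give

$$D\subseteq S'\cup U_{i+1}(S')\subseteq A^*.$$

As $D$ is a component of $\widehat G[A^*\setminus S]$, it is also a component of (2).

Apply Lemma 8 to the listed pairs with $|D|\le n/2$, taking for $\mathcal T$ the parts of level $i$ among them. At most one part has $|D|>n/2$, and it has level zero. If it exists, guess its position in the list at that level and accept it as well.

Let $U_i(S)$ be the union of the sets $D$ over all accepted pairs $(S,D)$. Then (a) and (b) hold. Return $U_0(\emptyset)$. We have used Lemma 8 only $O(\ell)$ times. □

### 4.2. Tree decompositions from paths

Call a graph $\Gamma$ *$h$-nearly embeddable* if $\Gamma=\Gamma_0\cup\Gamma_1\cup\dots\cup\Gamma_p$ with $p\le h$, where:

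- $\Gamma_0$ is embedded in a surface of Euler genus at most $h$.
- The *vortices* $\Gamma_1,\dots,\Gamma_p$ are pairwise disjoint and are assigned pairwise disjoint closed discs in the surface.
- The disc of $\Gamma_j$ meets the drawing of $\Gamma_0$ exactly in the common vertices $x_1,\dots,x_t$ of $\Gamma_0$ and $\Gamma_j$. These *boundary vertices* lie on its boundary in this order.
- $\Gamma_j$ has a path decomposition $(Q_1,\dots,Q_t)$ of width at most $h$ with $x_i\in Q_i$.

The *torso* of a bag in a tree decomposition is the graph induced by the bag, with its intersection with each neighboring bag completed to a clique. We use the structure theorem of Robertson and Seymour [26] in its algorithmic form [5,13].

**Theorem 10 ([5,13,26]).** *For every $H$ there is an $h$ such that, given an $H$-minor-free graph, one can compute the following in polynomial time: a tree decomposition, and for each torso a set of at most $h$ vertices whose removal makes that torso $h$-nearly embeddable.*

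The $h$-nearly embeddable graphs exclude a complete minor whose order depends only on $h$ [17]. Hence their cliques have bounded size. By Mader's theorem [20], all their simple minors have average degree at most some constant $\Delta=\Delta(h)$.

A *root path* of a rooted forest is the path from a vertex to the root of its tree. The next lemma adapts known constructions for surfaces and vortices [7,8,12] to an arbitrary forest.

**Lemma 11.** *Let $\Gamma$ be $h$-nearly embeddable, and let $F\subseteq\Gamma$ be a nonempty rooted forest with at most $a$ trees. Then $\Gamma[V(F)]$ has a tree decomposition in which each bag is covered by a number of root paths of $F$ that is bounded in terms of $h$ and $a$.*

**Proof.** Take the subgraph of $\Gamma_0$ induced by the boundary vertices and the vertices of $F$ in $\Gamma_0$. For each vortex, add the path $x_1\dots x_t$ along its disc. Finally, add a vertex $\rho$ adjacent to all boundary vertices and to all roots of $F$ in $\Gamma_0$. Call the result $\Gamma'$.

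The graph $\Gamma'$ has Euler genus $g\le h+2(h+a)$. Indeed, we can place one copy of $\rho$ in each disc and one next to each root, and then identify the copies using handles.

Define a spanning tree $T$ of $\Gamma'$ rooted at $\rho$ as follows. The neighbors of $\rho$ are its children, and every other vertex keeps its parent in $F$. This parent edge is present in $\Gamma'$, because such a vertex lies in no vortex. After deleting $\rho$, a nontrivial root path of $T$ is a single boundary vertex or is contained in a root path of $F$. It contains at most one boundary vertex.

Embed $\Gamma'$ cellularly with Euler genus $g$, and add edges, possibly loops or parallel ones, until each face has at most three corners. The duals of the edges outside $T$ form a connected spanning subgraph of the dual. Choose a spanning tree $T^*$ of it. By Euler's formula, exactly $g$ edges are *left over*, that is, neither in $T$ nor dual to an edge of $T^*$.

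Assign to each face the bag formed by the root paths in $T$ of its corners and of the ends of all left-over edges. These are at most $2g+3$ paths. We check that this is a tree decomposition of $\Gamma'$ indexed by $T^*$.

Every edge has both ends in a bag. Let $v$ be a vertex that is not in all bags. Then $v\ne\rho$, and the subtree $T_v$ rooted at $v$ contains no end of a left-over edge. The bags containing $v$ belong to the faces with a corner in $T_v$. A walk around a thin neighborhood of $T_v$ visits exactly these faces. It crosses the parent edge of $v$ once and otherwise follows edges of $T^*$. Hence these faces are connected in $T^*$.

Now add $Q_i$ to every bag containing $x_i$, for every vortex. This covers all vortex edges. For a vortex vertex $v$, the vertices $x_i$ with $v\in Q_i$ form a path in $\Gamma'$. So the bags containing $v$ still form a subtree.

Finally, restrict all bags to $V(F)$. Each is covered by at most $(2g+3)(h+2)$ root paths of $F$. □

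### 4.3. The algorithm

**Proof of Theorem 2.** Make $f$ injective as in Section 3.1. We recurse on $n=|V|$, keeping $N$ fixed. Instances with $n\le1$ are solved directly. Small instances are solved recursively, which is possible because they are defined on induced subgraphs of $G$.

Fix an attainable size $K$, and let $A^*$ be its optimum. We describe a procedure that returns $A^*$ for at least one guess.

*Step 1: Choosing a central bag.* Apply Theorem 10, and choose a bag $X$ such that every component of $G-X$ has at most $n/2$ vertices. We call these components *attachments*.

Guess which of the at most $h$ exceptional vertices of $X$ belong to $A^*$. Fix them accordingly, remove them from $G$, $V$, $X$ and $A^*$, and adjust $K$. The remaining torso $\Gamma$ on $X$ is $h$-nearly embeddable. For each attachment $Y$, the set $\partial Y$ of its neighbors in $X$ is a clique of $\Gamma$, and so has bounded size.

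For every $Y$, every way of fixing $\partial Y$, and every size, compute the optimal subset of $Y$ by a recursive call. Let $\mathcal Y$ be the resulting family of $N^{O(1)}$ sets. By locality and uniqueness, $\mathcal Y$ contains $A^*\cap Y$ for every $Y$.

Let $\widehat G$ be obtained from $G\cup\Gamma$ by completing each set $Y\cup\partial Y$ to a clique. Then $f$ is also a cut function on $\widehat G$. The added edges have coefficient zero and are not passed to recursive calls.

*Step 2: Determining $A^*\cap X$.* A *region* is a component of $\Gamma[X\cap A^*]$ or of $\Gamma[X\setminus A^*]$. We maintain sets $U^+\subseteq A^*$ and $U^-\subseteq V\setminus A^*$, both initially empty. A region is *known* if it is contained in one of them. An unknown region is *light* if it is adjacent in $\Gamma$ to at most $2\Delta$ unknown regions.

The adjacency graph of the unknown regions is a minor of $\Gamma$, so at least half of them are light. We describe a stage that makes all light regions known. After $\lfloor\log_2n\rfloor+1$ stages, all regions are then known.

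Compute any rooted spanning forest $F$ of $\Gamma-U^-$, with one tree for each component. Let $\mathcal P$ consist of $\mathcal Y$ and the vertex sets of all paths in $F$.

Let $C\subseteq A^*$ be a light region, and let $\widehat C$ be the component of $\widehat G[A^*]$ containing it. We claim that $\widehat C$ is $(\mathcal P,k)$-decomposable for a constant $k$ depending only on $H$.

Let $R_1,\dots,R_j$, with $j\le2\Delta$, be the unknown regions adjacent to $C$. For the analysis, build a rooted forest $F_C$ on $C\cup R_1\cup\dots\cup R_j$. Take a rooted spanning tree of each $\Gamma[R_i]$, and let each vertex of $C$ keep its parent in $F$.

This is well defined. A parent outside $C$ is adjacent to $C$, so it is not in $A^*$. It is not in $U^-$ either, so it lies in some $R_i$. Furthermore, $C$ is connected in $\Gamma-U^-$ and therefore contains at most one root of $F$. Thus $F_C$ has at most $2\Delta+1$ trees.

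A root path of $F_C$ never enters $C$ from outside, so it meets $C$ in a path of $F$ or not at all. Apply Lemma 11 to $F_C$ and restrict the bags to $C$. This gives a tree decomposition of $\Gamma[C]$ in which each bag is covered by a bounded number of pieces contained in $C$.

Because each $\partial Y$ is a clique, $\widehat C$ consists of $C$ and the sets $A^*\cap Y$ with $\partial Y\cap C\ne\emptyset$. For each such $Y$, some bag contains the clique $\partial Y\cap C$. Attach to it a leaf consisting of that bag and the piece $A^*\cap Y$. The result is a tree decomposition of $\widehat G[\widehat C]$, and the claim follows.

Lemma 9 now gives a subset of $A^*$ containing all light regions inside $A^*$. Apply the same argument to $V\setminus A^*$. Here we use the function $A\mapsto f(V\setminus A)$, a spanning forest of $\Gamma-U^+$, and the complements of the sets of $\mathcal Y$ within their attachments. This gives a subset of $V\setminus A^*$ containing all other light regions. Add the two sets to $U^+$ and $U^-$, respectively. This completes the stage.

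*Step 3: Completing the solution.* Once $A^*\cap X$ is fixed, the attachments contribute independently to $f$ and to $s$. Step 1 provides the best choice in each attachment for each size. The usual knapsack dynamic program selects one choice per attachment, with the required total size and minimum total cost. For a correct guess, the result is $A^*$.

*Running time.* We run the procedure for all $K\in\{-N,\dots,N\}$ and all guesses, and keep the best set found for each size. Wrong guesses do no harm, since every set kept is feasible for its size.

Step 2 applies Lemma 9 only $O(\ell)$ times, so $O(\ell^{11})$ bits are guessed in total. Each guess takes $2^{O(\ell^2)}$ operations and recursive calls. The number $T(n)$ of operations therefore satisfies

$$T(n)\le2^{O(\ell^{11})}\bigl(1+T(\lfloor n/2\rfloor)\bigr),$$

and hence $T(n)=2^{O(\ell^{12})}$. Every cost that occurs is a signed sum of polynomially many coefficients of the perturbed function. Each operation thus takes time $L^{O(1)}$. □

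## 5. Conclusions

With unit weights, both matching interdiction problems can be solved exactly in quasi-polynomial time on the bipartite graphs of every proper minor-closed class. Unless all of NP can be solved in quasi-polynomial time, this identifies the minor-closed classes on which the two problems are NP-hard. The filtering procedure needs only submodularity, locality and a polynomial range of sizes, so it may be useful for other problems with a global constraint.

The case left open is vertex interdiction on planar bipartite graphs with polynomially bounded weights and costs. Its dual variables take more than two values, and the recovery of components in Section 4 does not apply to them. It would also be of interest to determine the correct exponent in Theorem 2.
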